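# NO MEASUREMENT DESIGN CLOSES THE COMPUTATIONAL GAP FOR COVARIANCE MATRICES WITH SPARSE COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n\times n$ covariance matrix made of $r$ rank-one components, each supported on $k$ coordinates, can be stably recovered from $O(kr\log n)$ quadratic measurements by exhaustive search, and from $O(k^2r\log n)$ by convex programming. When the components share one support, a suitable measurement design is known to remove this gap. We show that no design removes it when the supports may differ. Under the planted clique conjecture, for $r\ge k^{2+\delta}$ and polynomially related parameters, every efficient stable scheme needs $\Omega(\min\{k^2r,n^2\})$ measurements. Entrywise $\ell_1$ minimization is therefore optimal up to one logarithm. The bound holds for arbitrary adaptive linear measurements, and for the number of bits stored by any efficient nonlinear encoder that sees the whole matrix. Under the planted sparse vector conjecture, a polynomial gap is already present at $r=k^{1/2+\delta}$, even when the components are exactly orthogonal eigenvectors.

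***Index Terms***— Quadratic Sampling, Sparse, Low-Rank, Planted Clique, Incompressibility

## 1. INTRODUCTION

Covariance sketching aims to acquire second-order statistics at a cost proportional to their degrees of freedom. In the energy measurement model one records

$$y_i=\boldsymbol a_i^T\boldsymbol\Sigma\boldsymbol a_i,\qquad i=1,\dots,m. \tag{1}$$

We consider covariance matrices close to

$$\sum_{l=1}^r \boldsymbol x_l\boldsymbol x_l^T,\qquad \|\boldsymbol x_l\|_0\le k. \tag{2}$$

This describes $r$ uncorrelated sources that each reach $k$ sensors, or $r$ principal components with sparse loadings. It has at most $kr$ continuous parameters.

Chen, Chi and Goldsmith [1] studied the case in which all components lie in one set of $k$ coordinates. Their convex program uses $O(k^2r\log n)$ measurements in the worst case, and they drew attention to the distance from the limit $kr$. Bahmani and Romberg [2] later attained $O(kr\log n)$ in polynomial time by redesigning the vectors $\boldsymbol a_i$. This suggests that the gap comes from a poor choice of measurements.

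The common support is essential to that conclusion. Without it, the obstruction lies in the signals themselves: they have short descriptions, but no efficient procedure can stably compress them.

### 1.1. Contributions

We prove lower bounds that hold for all measurement designs and all efficient decoders. The table summarizes them for $n$ a sufficiently large polynomial in $k$ and $r$. In every row, $O(kr\log n)$ quadratic measurements suffice if computation is unlimited.

| Components | Range | Lower bound for efficient schemes | Efficient upper bound |
|---|---|---|---|
| arbitrary supports | $r\ge k^{2+\delta}$ | $\Omega(k^2r)$, Theorem 1 | $O(k^2r\log n)$ |
| arbitrary supports | $k^{1/2+\delta}\le r\le k^{2-\delta}$ | $k^{2/3}r^{5/3}n^{-o(1)}$, Theorem 2 | $O(kr\min\{k,r\}\log n)$ |
| orthogonal | $k^{1/2+\delta}\le r\le k$ | $k^{2/3}r^{5/3}n^{-o(1)}$, Theorem 2 | $O(kr^2\log n)$ |

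Theorem 1 is the main result and assumes only the planted clique conjecture. Its proof never examines the design. A short sketch cannot retain the noise in a typical entry, so a stable decoder must distinguish a unit of noise in that entry from a unit contributed by a sparse component. We show that making this distinction detects a planted clique.

### 1.2. Related Work

Li and Voroninski [3] and Oymak et al. [4] established limits of particular convex programs for simultaneous structures. Planted clique reductions give lower bounds against all efficient algorithms, for example in sparse principal component analysis [5] and, under a variant of the conjecture, noisy sparse phase retrieval [6]. Those reductions fix the distribution of the observations.

Nested designs escape such barriers for a common support [2, 7, 8]. Foucart et al. [8] pose the general question of how many measurements efficient stable recovery requires in that model. Components with different supports were studied by Richard, Obozinski and Vert [9], whose convex relaxation is intractable, and by Fornasier, Maly and Naumova [10]. Liu and Venkataramanan [11] give fast sketches for sparse singular vectors, of size roughly quadratic in $k$. We know of no earlier computational lower bound for (2) that applies to every design.

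Several ingredients have precedents. The distinction between entropy and efficient compressibility goes back to Yao [12]. The use of lossy compression for denoising is due to Natarajan [13]. Gaussian channel capacity is used for sketching lower bounds by Price and Woodruff [14]. The first half of Lemma 2 is an elementary case of the hardness amplification studied by Hirahara and Shimizu [15].

### 1.3. Organization

Section 2 defines the models and assumptions. Section 3 states the results and gives the upper bounds. Sections 4 and 5 prove the two theorems, and Section 6 concludes.

## 2. SIGNAL MODELS

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_1$ is the entrywise norm.

### 2.1. Measurement Model

A *scheme of size $m$* is a randomized procedure of either of two kinds.

**Sampling scheme.** It chooses symmetric matrices $\boldsymbol A_1,\dots,\boldsymbol A_m$, each possibly depending on earlier answers. It receives the values $\langle\boldsymbol A_i,\boldsymbol\Sigma\rangle$ and outputs $\hat{\boldsymbol\Sigma}$. Model (1) is the case $\boldsymbol A_i=\boldsymbol a_i\boldsymbol a_i^T$.

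**Encoding scheme.** An encoder reads every entry of $\boldsymbol\Sigma$ and writes $m$ bits. A decoder, which may share the encoder's random bits, turns them into $\hat{\boldsymbol\Sigma}$.

Query entries and answers are rounded to $2^{-P}\mathbb Z\cap[-2^P,2^P]$, where the scheme may choose any precision $P\le\mathrm{poly}(n)$. A scheme is *efficient* if it is implemented by randomized Boolean circuits of size $\mathrm{poly}(n)$. In particular, its design may be found by an unlimited offline search.

**Definition 1.** *For $K\ge1$, a scheme is $K$-stable for a class $\mathcal M$ if*

$$\mathbb P\big(\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\le K\big)\ge 2/3$$

*for every $\boldsymbol\Sigma\succeq0$ with $\|\boldsymbol\Sigma\|_F\le n^3$ and $\mathrm{dist}_F(\boldsymbol\Sigma,\mathcal M)\le1$.*

This is weaker than the usual guarantee $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\le K\,\mathrm{dist}_F(\boldsymbol\Sigma,\mathcal M)$. It concerns one known level of model mismatch, and it does not ask one draw of the design to work for all signals.

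### 2.2. Simultaneous Low-rank and Sparse Covariance Structures

Let $\mathcal F_{k,r}$ be the set of $n\times n$ matrices of the form (2). Let $\mathcal O_{k,r}\subseteq\mathcal F_{k,r}$ be the subset in which the $\boldsymbol x_l$ are pairwise orthogonal, so that the nonzero ones are eigenvectors. The class of [1] is the part of $\mathcal O_{k,r}$ with a common support of size $k$.

Taking the union of the supports reduces $\mathcal F_{k,r}$ to the common-support model, but replaces $k$ by $kr$. The design of [2] then uses $O(kr^2\log n)$ measurements.

### 2.3. Hardness Assumptions

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. We use the following conjectures in their nonuniform forms.

**Conjecture PC (planted clique; see [5, 6, 15]).** *Fix $\beta>0$ and a polynomial bound on circuit size. For all large $N$ and all $\kappa\le N^{1/2-\beta}$, no such circuit has advantage $1/2$ or more between $G(N,1/2)$ and $G(N,1/2)$ with a clique planted on $\kappa$ random vertices.*

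Let $\mathrm{BG}(\rho)$ be the law that equals $0$ with probability $1-\rho$ and is $\mathcal N(0,1/\rho)$ otherwise.

**Conjecture PSV (planted sparse vector).** *Fix $\beta>0$ and a polynomial bound on circuit size. Let $D\le N^{1-\beta}$, $\rho\le N^{-\beta}$ and $\rho D\ge N^{1/2+\beta}$. For all large $N$, no such circuit has advantage $1/2$ or more between an $N\times D$ standard Gaussian matrix and $[\boldsymbol b,\boldsymbol G]\boldsymbol O$. Here $\boldsymbol b$ has i.i.d. $\mathrm{BG}(\rho)$ entries, $\boldsymbol G$ is standard Gaussian, $\boldsymbol O$ is Haar orthogonal, and the three are independent. Entries are supplied to polynomially many bits.*

Mao and Wein [16] identified the threshold $\rho D\approx\sqrt N$, with an algorithm on one side and a low-degree lower bound on the other. Only Theorem 2 uses this conjecture.

## 3. LOWER BOUNDS AND THEORETICAL GUARANTEES

**Theorem 1.** *Assume Conjecture PC and fix $\delta\in(0,1)$. Let $\log^2n\le k\le n$, $n^\delta\le r\le n^2$ and $K=n^{o(1)}$. Then every efficient $K$-stable scheme for $\mathcal F_{k,r}$ has, for all large $n$,*

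$$m\ \ge\ cK^{-5}\min\{k^2r,\ n^2,\ r^{2-\delta}\}. \tag{3}$$

### 3.1. Worst-Case Analysis

The following upper bounds use standard arguments. We include them so that all bounds refer to the same notion of stability.

**Proposition 1.** *Let $r\le n^2$. For an absolute constant $K_0$, nonadaptive quadratic measurements give $K_0$-stable schemes for $\mathcal F_{k,r}$ with (a) $m=O(kr\log n)$ and an inefficient decoder, and (b) $m=O(k^2r\log n)$ and an efficient decoder.*

*Proof.* Take Gaussian $\boldsymbol a_i$ and put $\mathcal B(\boldsymbol M)_i=\boldsymbol a_{2i-1}^T\boldsymbol M\boldsymbol a_{2i-1}-\boldsymbol a_{2i}^T\boldsymbol M\boldsymbol a_{2i}$. By [17], there are absolute constants $c_1,c_2>0$ such that each fixed symmetric $\boldsymbol M$ satisfies

$$c_1\|\boldsymbol M\|_F\le m^{-1}\|\mathcal B(\boldsymbol M)\|_1\le c_2\|\boldsymbol M\|_F \tag{4}$$

with probability at least $1-2e^{-cm}$.

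(a) Since $\sum_l\|\boldsymbol x_l\|_2^2$ is the trace, the members of $\mathcal F_{k,r}$ of norm at most $n^3+1$ have a $1$-net of size $e^{Ckr\log n}$. Output the net point $\boldsymbol M$ minimizing $\|\mathcal B(\boldsymbol M-\boldsymbol\Sigma)\|_1$. A union bound in (4) gives error at most $2c_2/c_1$.

(b) A nearest $\boldsymbol\Sigma_0\in\mathcal F_{k,r}$ has at most $s=k^2r$ nonzero entries. Minimize $\|\boldsymbol M\|_1$ over symmetric $\boldsymbol M$ subject to $\|\mathcal B(\boldsymbol M-\boldsymbol\Sigma)\|_1\le2c_2m$. With high probability $\boldsymbol\Sigma_0$ is feasible by (4). The error $\boldsymbol H=\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0$ then obeys $\|\boldsymbol H\|_1\le2\sqrt s\|\boldsymbol H\|_F$ and $\|\mathcal B(\boldsymbol H)\|_1\le3c_2m$.

Sort the upper triangular entries of $\boldsymbol H$ by decreasing magnitude and cut them into groups of $t$, giving symmetric matrices $\boldsymbol H_j$. Then $\sum_{j\ge2}\|\boldsymbol H_j\|_F\le\sqrt{8s/t}\,\|\boldsymbol H\|_F$. For $m\ge Ct\log n$, a net argument extends (4), with constants $c_1/2$ and $2c_2$, to all symmetric matrices with at most $2t$ nonzero entries. Taking $t$ to be a large multiple of $s$ yields $m^{-1}\|\mathcal B(\boldsymbol H)\|_1\ge c_1\|\boldsymbol H\|_F/4$. Hence $\|\boldsymbol H\|_F=O(1)$.

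Rounding to polynomially many bits affects neither argument. ∎

Any symmetric matrix is determined by $n(n+1)/2$ quadratic measurements. Theorem 1, applied with $\delta/2$, therefore gives the following.

**Corollary 1.** *In the setting of Theorem 1, let $K\ge K_0$ be constant and $r\ge\min\{k^2,n\}^{1+\delta}$. Efficient $K$-stable recovery requires $\Omega(\min\{k^2r,n^2\})$ measurements and is possible with $O(\min\{k^2r\log n,n^2\})$.*

For example, take $k=\sqrt n$ and $r=n^{1+\delta}$ with small $\delta$. Then $O(n^{3/2+\delta}\log n)$ measurements suffice in principle, yet an efficient scheme saves at most a constant factor over measuring the entire matrix.

### 3.2. Fewer Components and Sparse Eigenvectors

Theorem 1 gives a polynomial gap once $r$ is polynomially larger than $k$. The second result reaches smaller ranks and covers orthogonal components.

**Theorem 2.** *Assume Conjecture PSV and fix $\delta\in(0,1/2)$. Let $k\ge n^\delta$, $kr\le n$, $k^{1/2+\delta}\le r\le k^{2-\delta}$ and $K=n^{o(1)}$. Then every efficient $K$-stable scheme for $\mathcal F_{k,r}$ has*

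$$m\ \ge\ k^{2/3}r^{5/3}\,n^{-o(1)}. \tag{5}$$

*If $r\le k$, the same bound holds for $\mathcal O_{k,r}$.*

The quantity $k^{2/3}r^{5/3}$ equals $kr$ at $r=\sqrt k$ and $k^2r$ at $r=k^2$. At $r=k$, eigenvectors with a common support can be efficiently recovered from $O(k^2\log n)$ measurements. Eigenvectors with different supports need $k^{7/3-o(1)}$.

### 3.3. Application to Guarantees in Other Norms

For a residual $\boldsymbol\Sigma_c$ and exact measurements, the worst-case error bound in [1] has the form

$$C r^{-1/2}\big(\|\boldsymbol\Sigma_c\|_*+k^{-1}\|\boldsymbol\Sigma_c\|_1\big). \tag{6}$$

The proof of Theorem 1 uses only signals and residuals supported on an $N\times N$ block with $N\le\min\{r,k\sqrt r\}$. There, (6) is at most $2C\|\boldsymbol\Sigma_c\|_F$. So (3), with constant $K$, also applies to any efficient scheme offering (6) on $\mathcal F_{k,r}$.

## 4. PROOF OF THEOREM 1

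### 4.1. The Information in a Sketch

Fix an efficient $K$-stable scheme of size $m$ for a class $\mathcal M$. Let $N\le n$ tend to infinity, and pad $N\times N$ matrices with zeros when needed. Let $\boldsymbol\Gamma$ be a standard Gaussian vector in the space of symmetric $N\times N$ matrices with the Frobenius inner product. Define $\Delta(\boldsymbol\Sigma)$ as the leading $N\times N$ block of the scheme's output on

$$\boldsymbol\Sigma'=\boldsymbol\Sigma+\frac1{8N}\big(\boldsymbol\Gamma+2\sqrt N\boldsymbol I_N\big).$$

**Lemma 1.** *The random map $\Delta$ has the following properties.*

*(a) If $\boldsymbol\Sigma\succeq0$, $\|\boldsymbol\Sigma\|_F\le n^2$ and $\mathrm{dist}_F(\boldsymbol\Sigma,\mathcal M)\le1/2$, then $\|\Delta(\boldsymbol\Sigma)-\boldsymbol\Sigma\|_F\le K+1/2$ with probability at least $2/3-o(1)$.*

*(b) For any random $\boldsymbol\Sigma$ and fixed $\boldsymbol\Sigma_0$, the mutual information satisfies*

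$$I(\boldsymbol\Sigma;\Delta(\boldsymbol\Sigma))\le\frac m2\log\Big(4+\frac{64N^2}{m}\,\mathbb E\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F^2\Big).$$

*(c) For $\|\boldsymbol\Sigma\|_F\le2^n$, a polynomial-size circuit given polynomially many bits of $\boldsymbol\Sigma$ samples $\Delta(\boldsymbol\Sigma)$ with exponentially small total variation error.*

*Proof.* (a) With probability $1-o(1)$, we have $\|\boldsymbol\Gamma\|\le2\sqrt N$ and $\|\boldsymbol\Gamma\|_F\le N$. Then $\boldsymbol\Sigma'\succeq0$ and $\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|_F\le3/8$, so Definition 1 applies.

(b) Condition on the scheme's random bits. An encoding scheme conveys at most $m\log2$.

For a sampling scheme, restrict the queries to the leading block and orthonormalize them in order. Call the results $\boldsymbol U_i$, with $\boldsymbol U_i=0$ for a dependent query. Put

$$t_i=\langle\boldsymbol U_i,\boldsymbol\Sigma-\boldsymbol\Sigma_0\rangle+\langle\boldsymbol U_i,\boldsymbol\Gamma\rangle/(8N).$$

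Each $\boldsymbol U_i$ is a function of $t_{<i}$, and the output is a function of $t_1,\dots,t_m$. Given $\boldsymbol\Sigma$ and $t_{<i}$, the variable $\langle\boldsymbol U_i,\boldsymbol\Gamma\rangle$ is standard normal unless $\boldsymbol U_i=0$. The Gaussian capacity bound and Jensen's inequality give

$$I(\boldsymbol\Sigma;t_i\mid t_{<i})\le\tfrac12\log\big(1+64N^2\,\mathbb E\langle\boldsymbol U_i,\boldsymbol\Sigma-\boldsymbol\Sigma_0\rangle^2\big).$$

Sum over $i$, and apply Jensen's and Bessel's inequalities.

(c) An encoder's readings are also linear queries. A query that vanishes on the leading block has answer zero. For any other fixed query, the exact answer has density at most $8N2^P$. There are $2^{\mathrm{poly}(n)}$ pairs of a possible query and a rounding threshold. Except with probability $2^{-n}$, every exact answer is thus at least $2^{-\mathrm{poly}(n)}$ from every threshold. Generating $\boldsymbol\Sigma'$ to a sufficiently large polynomial precision reproduces all answers. ∎

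We omit exponentially small simulation errors from now on.

### 4.2. Planted Clique with Two Exposed Vertices

For $\xi\in\{0,1\}^2$, let $\mathcal H_\xi$ be the following law. Draw $G(N,1/2)$ and plant a clique. Vertex $i\in\{1,2\}$ belongs to it exactly when $\xi_i=1$, and every other vertex belongs independently with probability $\rho$. The status of the pair $\{1,2\}$ is withheld. Let $\mathcal H_*$ be $G(N,1/2)$ with the same pair withheld.

**Lemma 2.** *Assume Conjecture PC, fix $\beta\in(0,1)$ and a polynomial size bound, and let $\rho^2N\le N^{-\beta}$. For all large $N$, every circuit of that size has advantage at most $N^{-\beta/6}$ between any $\mathcal H_\xi$ and $\mathcal H_*$.*

*Proof.* First consider the model in which every vertex joins the clique independently with probability $\rho'\le4\rho$. We claim that the advantage against $G(N,1/2)$ is less than $N^{-\beta/5}$.

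Otherwise, take the same model on $N'=qN$ vertices, where $q=\lceil N^{\beta/2}\rceil$. Its $q$ diagonal blocks are independent instances on $N$ vertices. Since $qN^{-2\beta/5}\to\infty$, thresholding the number of accepted blocks gives advantage $1-o(1)$.

The expected clique size is $\rho'N'\le6(N')^{1/2-\beta/8}$. So the clique has at most $(N')^{1/2-\beta/9}$ vertices with probability $1-o(1)$. Conditioning on a suitable size contradicts Conjecture PC and proves the claim.

Now consider $\mathcal H_\xi$. Let $T$ be the set of vertices $i\ge3$ adjacent to every exposed vertex that is in the clique. Condition on the edges at vertices $1$ and $2$. The other clique vertices all lie in $T$, and each member of $T$ belongs to the clique independently with probability

$$\rho'=\frac{\rho}{\rho+(1-\rho)2^{-\xi_1-\xi_2}}\le4\rho.$$

Given an instance with parameter $\rho'$, sample new edges at vertices $1$ and $2$ from their marginal law under $\mathcal H_\xi$. Keep the instance's edges inside the resulting set $T$, and resample all remaining edges uniformly. A planted instance is mapped exactly to $\mathcal H_\xi$.

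A null instance is mapped to a law that differs from $\mathcal H_*$ only in the edges at vertices $1$ and $2$. These form independent pairs indexed by $i\ge3$, each with $\chi^2$-divergence at most $3\rho^2$ from uniform. The total variation distance is therefore at most

$$\tfrac12\sqrt{(1+3\rho^2)^N-1}\le2N^{-\beta/2}.$$

Adding the two bounds proves the lemma. ∎

### 4.3. The Hard Covariance Matrices

Let $s=\min\{k^2r,n^2,r^{2-\delta}\}$ and $\mu=C_0K^2$, where $C_0\ge1$ is an absolute constant chosen below. Set

$$R=\lfloor r/2\rfloor,\qquad \rho=\sqrt{\mu/R},\qquad N=\big\lfloor\tfrac14\sqrt{s/\mu}\big\rfloor .$$

Since $s\ge r\ge n^\delta$ and $\mu=n^{o(1)}$, for large $n$ we have

$$n^{\delta/3}\le N\le n,\qquad R+N\le r,\qquad \rho N\le k/2,\qquad \rho^2N\le3\mu r^{-\delta/2}\le N^{-\delta/3}. \tag{7}$$

Draw $\boldsymbol x_1,\dots,\boldsymbol x_R\in\{0,1\}^N$ with independent Bernoulli$(\rho)$ entries. Let $\boldsymbol X$ be $\sum_l\boldsymbol x_l\boldsymbol x_l^T$ with its diagonal set to zero. Independently, let $\boldsymbol W$ be symmetric with zero diagonal and independent geometric entries,

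$$\mathbb P(W_e=w)=2^{-w-1},\qquad w=0,1,\dots,$$

where $e$ ranges over the $\binom N2$ positions above the diagonal. Note that $\mathbb EW_e^2=3$. With $d=R+2N$, define

$$\boldsymbol Y=\boldsymbol X+\boldsymbol W,\qquad \boldsymbol\Sigma=\frac{d\boldsymbol I+\boldsymbol Y}{4N},\qquad \boldsymbol\Sigma_0=\frac{d\boldsymbol I+\boldsymbol X}{4N}.$$

By Chernoff's bound, all $\boldsymbol x_l$ are $k$-sparse except with probability $Re^{-k/6}=o(1)$. In that case

$$d\boldsymbol I+\boldsymbol X=\sum_{l=1}^R\boldsymbol x_l\boldsymbol x_l^T+\sum_{i=1}^N\Big(d-\sum_lx_{li}\Big)\boldsymbol e_i\boldsymbol e_i^T$$

belongs to $\mathcal F_{k,r}$. It also dominates $2N\boldsymbol I$.

With probability $1-o(1)$ we have $\|\boldsymbol W\|_F\le2N$. Then $\boldsymbol\Sigma\succeq0$, $\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F\le1/2$ and $\|\boldsymbol\Sigma\|_F\le n^2$.

Put $\hat Y_e=4N\Delta(\boldsymbol\Sigma)_e$ and $h_e=\hat Y_e-X_e$. Lemma 1(a) gives

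$$\mathbb P\Big(\sum_eh_e^2\le64K^2N^2\Big)\ge\frac23-o(1). \tag{8}$$

Let $\phi$ equal $0$ below $-33K$, equal $1$ above $33K$, and be linear in between. We will bound, from both sides, the response of the decoder's residual to one unit of noise:

$$\alpha_e=\mathbb E[\phi(Y_e-\hat Y_e)\mid W_e=1]-\mathbb E[\phi(Y_e-\hat Y_e)\mid W_e=0].$$

### 4.4. A Short Sketch Forces a Large Response

Write $I_e=I(W_e;h_e)$. The $W_e$ are mutually independent and independent of $\boldsymbol X$. Applying Lemma 1(b) conditionally on $\boldsymbol X$ gives

$$\sum_eI_e\le\sum_eI(W_e;\boldsymbol X,\hat{\boldsymbol Y})\le I(\boldsymbol W;\hat{\boldsymbol Y}\mid\boldsymbol X)\le B:=\frac m2\log\Big(4+\frac{12N^2}m\Big).$$

The events $W_e=0$ and $W_e=1$ have probabilities $1/2$ and $1/4$. By Pinsker's inequality, conditioning on them changes the law of $h_e$ by at most $\sqrt{I_e}$ and $\sqrt{2I_e}$ in total variation. Since $Y_e-\hat Y_e=W_e-h_e$ and $\phi$ is nondecreasing,

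$$\alpha_e\ge\mathbb E[\phi(1-h_e)-\phi(-h_e)]-3\sqrt{I_e}\ge\frac{\mathbb P(|h_e|\le32K)}{66K}-3\sqrt{I_e}.$$

On the event in (8), at least three quarters of the positions satisfy $|h_e|\le32K$. Averaging over $e$ yields

$$\binom N2^{-1}\sum_e\alpha_e\ \ge\ \frac1{200K}-3\sqrt{B\Big/\binom N2}. \tag{9}$$

### 4.5. Efficiency Forces a Small Response

Fix $e$, and relabel its endpoints as $1,2$. Define

$$f(j,w)=\mathbb E[\phi(Y_e-\hat Y_e)\mid X_e=j,\ W_e=w].$$

We claim that, with $\eta=N^{-\delta/18}$,

$$|f(j,1)-f(j+1,0)|\le2\eta\qquad(0\le j<R). \tag{10}$$

To prove this, consider the following test on a graph $H$ whose pair $e$ is withheld.

1. Sample $\boldsymbol x_2,\dots,\boldsymbol x_{j+1}$ conditioned to contain both endpoints of $e$. Sample $\boldsymbol x_{j+2},\dots,\boldsymbol x_R$ conditioned not to contain both.
2. Set $Y_e=j+1$. For $e'\ne e$, draw a fresh geometric variable $W'_{e'}$ and set
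$$Y_{e'}=H_{e'}(1+W'_{e'})+\sum_{l\ge2}(\boldsymbol x_l\boldsymbol x_l^T)_{e'}.$$
3. Form $\boldsymbol\Sigma$, compute $\hat Y_e$, and accept with probability $\phi(Y_e-\hat Y_e)$.

If $H_{e'}$ is a fair bit, then $H_{e'}(1+W'_{e'})$ is geometric. If $H_{e'}$ is forced to be $1$, it is one plus a geometric variable. So the planted clique contributes exactly one more component $\boldsymbol x_1\boldsymbol x_1^T$, on top of independent geometric noise.

By exchangeability of the components, the test accepts $\mathcal H_{(1,1)}$ with probability $f(j+1,0)$. Next, conditioning $\boldsymbol x_1$ not to contain both endpoints gives a mixture of the other three laws $\mathcal H_\xi$. The test accepts this mixture with probability $f(j,1)$.

By Lemma 1(c) and (7), these tests obey one size bound $\mathrm{poly}(N)$ for all $e$ and $j$. Lemma 2, with $\beta=\delta/3$, puts both acceptance probabilities within $\eta$ of the one for $\mathcal H_*$. This proves (10).

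Let $p_j=\mathbb P(X_e=j)$ and $p_{-1}=0$. This law is binomial, hence unimodal, and its variance is $\mu(1-\rho^2)\ge\mu/2$. Using (10) and $0\le f\le1$,

$$\begin{aligned}
\alpha_e&=\sum_{j=0}^Rp_j\big(f(j,1)-f(j,0)\big)\\
&\le2\eta+p_R+\sum_{j=0}^R(p_{j-1}-p_j)_+\\
&=2\eta+\max_jp_j\ \le\ 2\eta+C/\sqrt\mu .
\end{aligned}$$

Choose $C_0$ so that the last term is at most $1/(800K)$. Since $K=n^{o(1)}$, we also have $2\eta\le1/(800K)$ for large $n$. Thus $\alpha_e\le1/(400K)$ for every $e$.

Comparison with (9) gives $B\ge cN^2/K^2$. For $0<u\le1$ we have $u\log(4+12/u)\le Cu^{2/3}$. Taking $u=m/N^2$, unless $m\ge N^2$ already, we obtain

$$m\ge cN^2/K^3\ge c's/K^5 .$$

This is (3). ∎

## 5. PROOF OF THEOREM 2

We use a short sketch to reduce the effective dimension of a planted sparse vector instance. A fourth-moment test, in the spirit of [16], then solves it.

Fix $0<\gamma\le\delta^2/15$. Suppose that $m\le k^{2/3}r^{5/3}n^{-7\gamma}$ for infinitely many $n$, and set

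$$N=\lfloor(kr)^{2/3}n^{-2\gamma}\rfloor,\quad R=\lfloor rn^{-\gamma}\rfloor,\quad D=\lfloor rn^{-2\gamma}\rfloor,\quad \rho=\frac k{2N}.$$

The hypotheses give $n^{\Omega(1)}\le N\le n$ and

$$\frac Nr\gtrsim n^{3\gamma},\quad \rho\lesssim n^{-8\gamma},\quad D\gtrsim n^{13\gamma},\quad \frac{\rho D}{\sqrt N}\asymp n^\gamma,\quad m\lesssim NDn^{-3\gamma}. \tag{11}$$

So Conjecture PSV applies to instances of size $2N\times(D+1)$ with density $\rho$.

### 5.1. The Test

Let $\boldsymbol Z$ consist of the first $N$ rows of the instance, and let $\boldsymbol z_1,\dots,\boldsymbol z_N$ be the remaining rows. Draw $\boldsymbol b_2,\dots,\boldsymbol b_R\in\mathbb R^N$ with i.i.d. $\mathrm{BG}(\rho)$ entries. With $L=\sqrt D\log n$, form

$$\boldsymbol S=\frac1N\Big(\boldsymbol Z\boldsymbol Z^T+\sum_{l=2}^R\boldsymbol b_l\boldsymbol b_l^T\Big),\qquad \hat{\boldsymbol S}=L\,\Delta(\boldsymbol S/L).$$

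Compute a rank-$R$ orthogonal projector $\boldsymbol Q$ minimizing $\|(\boldsymbol I-\boldsymbol Q)\hat{\boldsymbol S}\|_F$ up to additive error $1$. Put $\boldsymbol M=\boldsymbol Z^T\boldsymbol Q\boldsymbol Z/N$ and

$$T=\frac1N\sum_{i=1}^N(\boldsymbol z_i^T\boldsymbol M\boldsymbol z_i-\operatorname{tr}\boldsymbol M)^2-2\|\boldsymbol M\|_F^2 .$$

Accept if $T>1+\|\boldsymbol M\|_F^2(\log n)/\sqrt N$.

Under the null law and given $\boldsymbol M$, the statistic $T$ has mean zero and variance at most $C\|\boldsymbol M\|_F^4/N$. The test therefore accepts with probability $o(1)$.

From now on consider the planted law. Write $\boldsymbol Z=[\boldsymbol b_1,\boldsymbol G]\boldsymbol O$ and $\boldsymbol v=\boldsymbol O^T\boldsymbol e_1$. Then

$$\boldsymbol S=\boldsymbol S_0+\frac{\boldsymbol G\boldsymbol G^T}N,\qquad \boldsymbol S_0=\frac1N\sum_{l=1}^R\boldsymbol b_l\boldsymbol b_l^T .$$

### 5.2. The Input Is Close to the Model

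Since $\rho N=k/2\ge n^\delta/2$ and $D=o(N)$, the following event has probability $1-o(1)$:

$$\|\boldsymbol b_l\|_0\le k\ \text{ and }\ \tfrac34N\le\|\boldsymbol b_l\|_2^2\le2N\ \text{ for all } l,\qquad \|\boldsymbol G\|^2\le2N. \tag{12}$$

On it, $\boldsymbol S_0\in\mathcal F_{k,r}$, $\|\boldsymbol S-\boldsymbol S_0\|_F\le2\sqrt D$ and $\|\boldsymbol S\|_F\le n^2$.

For the class $\mathcal O_{k,r}$, suppose $r\le k$. Let $\boldsymbol u_l$ be the orthogonal projection of $\boldsymbol b_l$ onto the vectors that are supported in $\mathrm{supp}(\boldsymbol b_l)$ and orthogonal to $\boldsymbol u_1,\dots,\boldsymbol u_{l-1}$. Given the support and the earlier vectors, this removes fewer than $R$ Gaussian directions. Hence $\mathbb E\|\boldsymbol b_l-\boldsymbol u_l\|_2^2\le R/\rho$.

On (12), the matrix $\boldsymbol S_1=N^{-1}\sum_l\boldsymbol u_l\boldsymbol u_l^T$ lies in $\mathcal O_{k,r}$. Expanding the square and using $\langle\boldsymbol b_l,\boldsymbol u_l\rangle=\|\boldsymbol u_l\|_2^2$,

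$$\begin{aligned}
N^2\|\boldsymbol S_0-\boldsymbol S_1\|_F^2&\le\sum_{l\ne l'}\langle\boldsymbol b_l,\boldsymbol b_{l'}\rangle^2+\sum_l\big(\|\boldsymbol b_l\|_2^4-\|\boldsymbol u_l\|_2^4\big)\\
&\le\sum_{l\ne l'}\langle\boldsymbol b_l,\boldsymbol b_{l'}\rangle^2+4N\sum_l\|\boldsymbol b_l-\boldsymbol u_l\|_2^2 .
\end{aligned}$$

The last expression has expectation at most $R^2N+8N^2R^2/k=O(N^2D)$.

In either case, $\boldsymbol S/L$ is within $1/2$ of the relevant class with probability $1-o(1)$. By Lemma 1(a), with probability at least $2/3-o(1)$,

$$\|\hat{\boldsymbol S}-\boldsymbol S_0\|_F\le2KL. \tag{13}$$

### 5.3. The Sketch Keeps the Sparse Direction and Loses the Others

Suppose (12) and (13) hold. Since $\boldsymbol S_0$ has rank at most $R$, the choice of $\boldsymbol Q$ gives

$$\|(\boldsymbol I-\boldsymbol Q)\boldsymbol S_0\|_F\le2\|\hat{\boldsymbol S}-\boldsymbol S_0\|_F+1\le5KL.$$

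Consequently

$$\frac1N\sum_l\|(\boldsymbol I-\boldsymbol Q)\boldsymbol b_l\|_2^2=\operatorname{tr}\big((\boldsymbol I-\boldsymbol Q)\boldsymbol S_0\big)\le5KL\sqrt R=o(R).$$

So $\|\boldsymbol Q\boldsymbol b_l\|_2^2\ge N/2$ for all but $o(R)$ indices. The $\boldsymbol b_l$ are exchangeable, and $\boldsymbol Q$ depends on them only through $\boldsymbol S$. Therefore, with probability at least $2/3-o(1)$,

$$\boldsymbol v^T\boldsymbol M\boldsymbol v=\|\boldsymbol Q\boldsymbol b_1\|_2^2/N\ge1/2. \tag{14}$$

Lemma 1(b), with $\boldsymbol\Sigma_0=0$, gives $I(\boldsymbol G;\boldsymbol Q)\le Cm\log n$. For an independent copy $\boldsymbol G'$, the variable $\|\boldsymbol Q\boldsymbol G'\|_F^2$ is $\chi^2_{RD}$, so $\mathbb E\exp(\|\boldsymbol Q\boldsymbol G'\|_F^2/4)=2^{RD/2}$. The variational formula for relative entropy and (11) yield

$$\mathbb E\|\boldsymbol Q\boldsymbol G\|_F^2\le4I(\boldsymbol G;\boldsymbol Q)+2RD\lesssim NDn^{-3\gamma}\log n.$$

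On (12) we have $0\preceq\boldsymbol M\preceq4\boldsymbol I$ and $\|\boldsymbol M\|_F^2\le4\operatorname{tr}\boldsymbol M\le8+4\|\boldsymbol Q\boldsymbol G\|_F^2/N$. Markov's inequality and (11) now give, with probability $1-o(1)$,

$$\|\boldsymbol M\|\le4,\qquad \frac{\|\boldsymbol M\|_F^2}{\sqrt N}\le\frac{Dn^{-2\gamma}}{\sqrt N}\lesssim\frac{n^{-\gamma}}\rho. \tag{15}$$

### 5.4. The Test Accepts

Condition on $\boldsymbol O$ and $\boldsymbol M$ satisfying (14) and (15). In an orthonormal basis starting with $\boldsymbol v$, the $\boldsymbol z_i$ are independent copies of $(b,\boldsymbol g)$, where $b\sim\mathrm{BG}(\rho)$ and $\boldsymbol g$ is an independent standard Gaussian vector. Writing $\boldsymbol M$ in the corresponding blocks,

$$\psi:=\boldsymbol z^T\boldsymbol M\boldsymbol z-\operatorname{tr}\boldsymbol M=M_{11}(b^2-1)+2b\,\boldsymbol M_{12}\boldsymbol g+\big(\boldsymbol g^T\boldsymbol M_{22}\boldsymbol g-\operatorname{tr}\boldsymbol M_{22}\big).$$

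Since $\mathbb Eb^4=3/\rho$ and $\mathbb Eb^8=105/\rho^3$,

$$\mathbb E\psi^2=2\|\boldsymbol M\|_F^2+3(\rho^{-1}-1)M_{11}^2,\qquad \mathbb E\psi^4\le C\big(\rho^{-3}+\|\boldsymbol M\|_F^4\big).$$

By (14), $T$ has mean at least $1/(2\rho)$. By (15) and $\rho N\to\infty$, both its standard deviation and the acceptance threshold are $o(1/\rho)$.

The test thus accepts planted instances with probability at least $2/3-o(1)$, contradicting Conjecture PSV. As $\gamma$ can be arbitrarily small, (5) follows. ∎

## 6. CONCLUSIONS

Under the planted clique conjecture, the gap between $kr$ and $k^2r$ is unavoidable for covariance matrices with many sparse components. For $r\ge k^{2+\delta}$, no efficient stable scheme improves on entrywise $\ell_1$ minimization by more than a logarithm, whether it uses designed measurements, adaptivity or nonlinear encoding. Under the planted sparse vector conjecture, a polynomial gap persists for orthogonal sparse eigenvectors once $r\ge k^{1/2+\delta}$.

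Two questions remain open. We do not know whether the exponents in Theorem 2 are optimal. Both proofs also use stability against model mismatch, so they do not cover decoders that are required to work only on exactly structured inputs.
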